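\documentclass[final,leqno]{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\p}{\partial}
\newcommand{\Ome}{\Omega}
\newcommand{\nab}{\nabla}
\newcommand{\vt}{\vartheta}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pad}{\cP_{\rm ad}}
\newcommand{\Phy}{\cP_{\rm hy}}
\newcommand{\Emu}{\cE_{\rm mu}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\tP}{\widetilde{\cP}}
\newcommand{\tQ}{\widetilde{\mathcal{Q}}}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{On the Critical Exponent of Overlapping Additive Schwarz Methods
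in $W^{1,p}$ for Planar Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng and Lorton proposed to analyze Schwarz preconditioners in the norms that
a weakly coercive bilinear form induces on a pair of Banach spaces. In this
paper we determine how far such a theory can go for the pair
$W^{1,p}_0\times W^{1,p'}_0$, $1<p<\infty$. We consider linear finite elements
on quasi-uniform meshes for the Poisson equation in a square, and the two-level
additive Schwarz method with exact solvers. The subdomains are convex lattice
polygons whose size and overlap are of order $H$. The global and local problems
and the space decomposition are then uniformly stable for every $p$.
Nevertheless, the condition number is of exact order $1$, $\log(H/h)$ or
$(H/h)^\gamma$ according as $\gamma=|1-2/p|-\lambda$ is negative, zero or
positive. Here $\lambda\in(0,1]$ is determined by the points where subdomain
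boundaries meet. The resulting critical value of $p$ is
$\pi/\arcsin(1/4)\approx 12.43$ for the usual overlapping squares and $6$ for
square vertex patches. There is none for the hexagonal patches of a uniform
triangulation. For every $p\neq2$ some fixed decomposition into rectangles has
an unbounded condition number. The lower bound also holds for the hybrid method.
On a fixed decomposition, the multiplicative method is well conditioned for
every $p$, and the additive estimates extend to convection-diffusion problems
for which the method is stable in $H^1$.
\end{abstract}

\begin{keywords}
Schwarz preconditioners, domain decomposition, Banach spaces, weak coercivity,
corner singularities, lower bounds, condition number estimates.
\end{keywords}

\begin{AMS}
65N55, 65F10, 65N30
\end{AMS}

\section{Introduction}\label{sec-1}
Schwarz methods solve an elliptic problem by combining solutions of smaller
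problems on overlapping subdomains. For symmetric and positive definite (SPD)
problems their behavior in the energy norm is well understood. If the overlap is
proportional to the subdomain size $H$ and a coarse space is used, then the
additive method of Dryja and Widlund \cite{DW87} has a condition number which
is bounded independently of $H$ and of the mesh size $h$
(cf. \cite{Xu92,TW05}). The deterioration for small overlap is also known
exactly, by the lower bounds of Brenner \cite{Br00}. The standard extensions to
nonsymmetric and indefinite problems, from \cite{CW92} to the more recent
\cite{BDGMS21,Sp23}, likewise work in a Hilbert norm.

Feng and Lorton \cite{FL13} proposed a more general framework. They assume only
that the bilinear form is continuous and weakly coercive (inf-sup stable) on a
pair of Banach spaces, and they measure the condition number $\kappa_a$ in the
norm induced by the inf-sup condition. When the space decomposition is a direct
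sum, they bound $\kappa_a$ under the natural analogues of the SPD assumptions.
For overlapping decompositions they need a further smallness condition which, as
we observe in Remark \ref{rem2.1}, cannot be satisfied. This leaves a basic
question open: do uniformly well-posed local problems and a stable decomposition
give a well conditioned overlapping method in a Banach norm, as they do in the
energy norm?

Little is known outside the energy norm. The closest negative result that we
know of is due to Cai and Zou \cite{CZ02}, who showed that the standard GMRES
estimates cannot prove optimality of the additive method in the Euclidean norm.
The spaces $W^{1,p}$ appear in Schwarz methods for the $p$-Laplacian
(cf. \cite{LP22}), but there the local solvers are nonlinear and minimize an
energy adapted to the space. We are not aware of an earlier lower bound for the
linear additive Schwarz operator $\Pad$ in $W^{1,p}$, $p\ne2$.

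The goal of this paper is to answer the above question for the pair
$W^{1,p}_0\times W^{1,p'}_0$. The answer is negative already for the Poisson
equation in a square, and the failure can be measured exactly. We use linear
elements on quasi-uniform meshes, exact solvers, and convex lattice polygons with
generous overlap as subdomains. To each such decomposition we attach a number
$\lambda\in(0,1]$, and we prove in Theorem \ref{thm-main} that
\begin{equation}\label{eq1.1}
\kappa_a(\Pad)\simeq\Lambda_\gamma:=
\begin{cases}1,&\gamma<0,\\ \log(H/h),&\gamma=0,\\ (H/h)^\gamma,&\gamma>0,
\end{cases}
\qquad\mbox{where }\gamma:=\Bigl|1-\frac2p\Bigr|-\lambda .
\end{equation}
The constants are independent of $h$, $H$ and the number of subdomains. Thus the
condition number is bounded if and only if $\max\{p,p'\}<p^*:=2/(1-\lambda)$.
For three standard decompositions we obtain the following values.

\medskip
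\begin{center}
\begin{tabular}{|l|c|c|}\hline
Subdomains & $\lambda$ & $p^*$\\ \hline
squares enlarged by less than half a side & $\frac2\pi\arccos\frac14$
 & $\pi/\arcsin\frac14$\\
vertex patches of a square grid & $2/3$ & $6$\\
vertex patches of a uniform triangulation & $1$ & $\infty$\\ \hline
\end{tabular}
\end{center}
\medskip

\noindent
More generally, $p^*$ is finite as soon as two subdomain edges cross. Among
decompositions into axis-parallel rectangles of which at most $N$ overlap,
$N\ge5$ odd, the least value of $\lambda$ is $\frac4\pi\arctan N^{-1/2}$. Hence
$p=2$ is the only exponent for which the estimate of \cite{FL13} for direct sums
extends to all overlapping decompositions in our class. The lower bound in
\eqref{eq1.1} also holds for the hybrid method of \cite{FL13}, with any
relaxation parameter. In contrast, on a fixed decomposition the multiplicative
method is well conditioned for all $1<p<\infty$.

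The main idea is that inverting $\Pad$ amounts to solving an elliptic system
whose interfaces are the artificial subdomain boundaries. This system has corner
singularities, although the equation and the local problems have none that
matter in $W^{1,p}$. Once this is seen, the tools are classical. We use singular
functions as in Kondrat'ev \cite{Ko67} and Kellogg \cite{Ke74}, a Wirtinger
inequality on circles as in Piccinini and Spagnolo \cite{PS72}, local and
weighted finite element estimates as in \cite{NS74,Na75}, and exponential
weights as in \cite{Ag82}.

The paper is organized as follows. Section \ref{sec-2} gives the setting and the
known estimates that we use. Section \ref{sec-3} introduces the exponent
$\lambda$. Section \ref{sec-4} proves \eqref{eq1.1} and the results on the
hybrid and multiplicative methods. In Section \ref{sec-5} we compute $\lambda$
for concrete decompositions and treat convection-diffusion problems.

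\section{Functional setting and statement of the problem}\label{sec-2}

\subsection{Discrete problem and space decomposition}\label{sec-2.1}
Let $\Ome=(0,1)^2$, $1<p<\infty$, $p'=p/(p-1)$, and
$a(v,w):=(\nab v,\nab w)$, where $(\cdot,\cdot)$ is the $L^2$ pairing. We write
$\|\cdot\|_{q,U}$ for the norm of $L^q(U)$, omit $U$ when $U=\Ome$, and set
$|v|_q:=\|\nab v\|_q$. Functions with zero boundary values are extended by zero.
Let $1/H$, $m$ and $N$ be positive integers. The following Decomposition
Assumptions hold throughout the paper.

\begin{itemize}
\item[(DA$_1$)] {\em Subdomains}. $\Ome_1,\dots,\Ome_J\subset\Ome$ are open
convex polygons with vertices in $H\bZ^2$ and diameters at most $mH$. No point
lies in more than $N$ of them.
\item[(DA$_2$)] {\em Generous overlap}. There are Lipschitz functions
$\chi_j:\overline\Ome\to[0,1]$ with $\sum_j\chi_j=1$, $\chi_j=0$ on
$\Ome\setminus\Ome_j$, and $|\nab\chi_j|\le m/H$.
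\item[(DA$_3$)] {\em Meshes}. $\cT_H$ is a conforming triangulation of $\Ome$
with vertices in $H\bZ^2$ and diameters at most $mH$. $\cT_h$, $h\le H/2$, is a
conforming refinement of $\cT_H$ whose triangles have diameter at most $h$ and
contain a disc of radius $h/m$. Each $\overline\Ome_j$ is a union of triangles
of $\cT_h$.
\end{itemize}

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $p$, $m$ and $N$,
and $A\simeq B$ if $A\lesssim B\lesssim A$. The lattice condition ensures that,
up to translation and scaling, only finitely many local configurations of
subdomains occur for given $m$ and $N$.

Let $V$ and $V_0$ be the spaces of continuous piecewise linear functions on
$\cT_h$ and $\cT_H$ which vanish on $\p\Ome$, and let
$V_j:=V\cap H^1_0(\Ome_j)$ for $j\ge1$. These spaces carry the norm $|\cdot|_p$
as trial spaces and the norm $|\cdot|_{p'}$ as test spaces. We denote nodal
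interpolation by $I_h$ and $I_H$. For $T\in\cT_h$, $w$ affine and $\eta$
Lipschitz, the usual interpolation and inverse estimates give, with all norms
taken over $T$,
\begin{align}
\|\nab I_h(\eta w)\|_q&\lesssim\|\eta\|_\infty\|\nab w\|_q
 +\|\nab\eta\|_\infty\|w\|_q,\label{eq2.1}\\
\|\nab(\eta w-I_h(\eta w))\|_q&\lesssim h\|\nab\eta\|_\infty\|\nab w\|_q
 +\min\bigl\{\|\nab\eta\|_\infty,h\|D^2\eta\|_\infty\bigr\}\|w\|_q.\label{eq2.2}
\end{align}
For the first entry of the minimum, subtract a constant from $\eta$ and use
\eqref{eq2.1}. Estimate \eqref{eq2.1} also holds for $I_H$ on $\cT_H$.

\subsection{Schwarz operators and known estimates}\label{sec-2.2}
For $v\in W^{1,1}_0(\Ome)$ and $0\le j\le J$, define $\cP_jv\in V_j$ by
$a(\cP_jv,w)=a(v,w)$ for all $w\in V_j$. With
$\widehat\cP:=\sum_{j=1}^J\cP_j$ and $\alpha>0$, the additive, hybrid and
multiplicative operators of \cite{FL13} are
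\begin{gather*}
\Pad:=\cP_0+\widehat\cP,\qquad
\Phy:=\alpha\cP_0+(\cI-\alpha\cP_0)\widehat\cP,\\
\Emu:=(\cI-\cP_J)\cdots(\cI-\cP_0).
\end{gather*}
The weak coercivity induced norm, and the corresponding condition number of an
operator $\cS$ on $V$, are
\[
\|v\|_a:=\sup_{w\in V}\frac{a(v,w)}{|w|_{p'}},\qquad
\kappa_a(\cS):=\|\cS\|_a\|\cS^{-1}\|_a .
\]
We set $\kappa_a(\cS)=\infty$ if $\cS$ is singular. The operator norm on
$(V,|\cdot|_q)$ is denoted by $|\cS|_q$.

We use the following results for a convex polygon $D$ and $1<q<\infty$. The
Laplacian is an isomorphism from $W^{1,q}_0(D)$ onto $W^{-1,q}(D)$ \cite{Fr93}.
On quasi-uniform meshes the Ritz projection is bounded in $W^{1,q}_0(D)$,
uniformly in the mesh size (\cite{RS82}; see also \cite[Corollary 3.2]{DRS23}).
We also use the SPD Schwarz theory \cite[Chapters 2 and 3]{TW05}: $\Pad$ is
symmetric with respect to $a(\cdot,\cdot)$, and
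\begin{equation}\label{eq2.3}
a(\Pad v,v)\simeq a(v,v)\quad\forall v\in V,\qquad |\Emu|_2\le\varrho,
\end{equation}
where $\varrho\in(0,1)$ does not depend on $h$.

\begin{lemma}\label{lem2.1}
The following statements hold for every $1<p<\infty$.

(i) If $S$ is one of $V,V_0,\dots,V_J$, then
$|v|_p\lesssim\sup_{w\in S}a(v,w)/|w|_{p'}$ for all $v\in S$.

(ii) $\sum_{j=0}^J|\cP_jv|_p^p\lesssim|v|_p^p$ for $v\in W^{1,p}_0(\Ome)$, and
$|\sum_{j=0}^Jv_j|_p^p\lesssim\sum_{j=0}^J|v_j|_p^p$ for $v_j\in V_j$.

(iii) Every $v\in V$ can be written as $v=\sum_{j=0}^Jv_j$ with $v_j\in V_j$ and
$\sum_{j=0}^J|v_j|_p^p\lesssim|v|_p^p$.
\end{lemma}

\begin{proof}
For (i), solve the Dirichlet problem with load
$(|\nab v|^{p-2}\nab v,\nab\,\cdot\,)$ in $W^{1,p'}_0$ of the relevant polygon,
and let $w$ be the Ritz projection of the solution. By (i),
$|\cP_0v|_p\lesssim|v|_p$ and $|\cP_jv|_p\lesssim\|\nab v\|_{p,\Ome_j}$, so (ii)
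follows from the finite overlap. For (iii), let $v_0\in V_0$ be the Scott--Zhang
interpolant \cite{SZ90}, which satisfies
$|v_0|_p+H^{-1}\|v-v_0\|_p\lesssim|v|_p$. Put $v_j=I_h(\chi_j(v-v_0))$ and use
\eqref{eq2.1}.
\end{proof}

Let $\cS^*$ be the adjoint of $\cS$ with respect to $a(\cdot,\cdot)$. Lemma
\ref{lem2.1} implies
\begin{equation}\label{eq2.4}
\|v\|_a\simeq|v|_p,\qquad \|\cS\|_a\simeq|\cS|_p\simeq|\cS^*|_{p'},\qquad
|\Pad|_p\simeq1 .
\end{equation}
For the last lower bound we used \eqref{eq2.3} and the fact that an operator
norm dominates the spectral radius.

\subsection{Main objective}\label{sec-2.3}
The structure assumptions (SA$_0$)--(SA$_3$) of \cite{FL13} ask for weakly
coercive local problems, stable decompositions of the trial and test spaces, a
generalized Cauchy--Schwarz inequality, and bounded prolongations. By Lemma
\ref{lem2.1} they hold here for every $1<p<\infty$ with constants independent of
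$h$. (The decompositions in \cite{FL13} are measured by sums of norms, which
costs at most a factor $J+1$.) If the sum $V=\sum_jV_j$ were direct, then
\cite[Theorem 4.1(i)]{FL13} would bound $\kappa_a(\Pad)$ independently of $h$.
Our objective is to find out what remains of this conclusion when the
subspaces overlap.

\begin{remark}\label{rem2.1}
For sums which are not direct, \cite{FL13} adds an assumption (SA$_4$). It
implies $\|\cP_j(v-\cP_0v)\|_{a_j}\le\delta_V\|v\|_a$ for $0\le j\le J$, where
$\|\cdot\|_{a_j}$ is the induced norm on $V_j$. The resulting estimate requires,
in particular, that $C_W\delta_V<1$, where $C_W$ is a constant such that every
$w\in V$ has a decomposition with $\sum_j|w_j|_{p'}\le C_W|w|_{p'}$. This is
impossible if $V_0\ne V$. Indeed, choose $v\neq0$ with $\cP_0v=0$. Then
\[
a(v,w)=\sum_ja(\cP_jv,w_j)\le\delta_VC_W\|v\|_a|w|_{p'}\qquad\forall w\in V,
\]
so that $C_W\delta_V\ge1$.
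\end{remark}

\section{The singular exponent of a decomposition}\label{sec-3}

\subsection{Main idea}\label{sec-3.1}
We begin with a computation which motivates what follows. Take the vertex
patches of a square grid. Near a grid point, one patch looks like the whole
plane, four look like half-planes, and four look like quadrants. In polar
coordinates let
\[
u=r^{2/3}\cos\bigl(\tfrac23(\vt-\tfrac\pi4)\bigr),\qquad 0\le\vt\le\tfrac\pi2,
\]
and extend $u$ with period $\pi/2$ in $\vt$. Each local solver subtracts from
$u$ the harmonic function with the same boundary values. The plane therefore
contributes $u$, the quadrants contribute $0$, and the half-plane $|\vt|<\pi/2$
contributes $u-\sqrt3\,r^{2/3}\cos(2\vt/3)$. In the first quadrant the
contributions add up to
\[
3u-\sqrt3\,r^{2/3}\Bigl[\cos\bigl(\tfrac23\vt\bigr)
+\cos\bigl(\tfrac23(\vt-\tfrac\pi2)\bigr)\Bigr]=0 .
\]
So the additive operator locally annihilates a function whose gradient is not in
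$L^p$ for $p\ge6$. We now define the corresponding exponent in general.

\subsection{Definition and basic properties}\label{sec-3.2}
By an {\em edge} we mean a closed side of one of the polygons $\Ome_j$. Let
$\Sigma$ consist of the vertices of the $\Ome_j$ and the intersection points of
nonparallel edges. For $x\in\Sigma$ we use polar coordinates $(r,\vt)$ centered
at $x$, and we set
\[
\cF_x:=\{j:x\in\Ome_j\},\qquad \cB_x:=\{j:x\in\p\Ome_j\},\qquad n:=\#\cF_x .
\]
By (DA$_2$), $n\ge1$ if $x\in\Ome$. Near $x$ we have
$\Ome_j\setminus\{x\}=\{r>0,\ \vt\in\Gamma_j\}$. Here $\Gamma_j$ is the whole
circle $S^1$ if $j\in\cF_x$, an open arc of length at most $\pi$ if
$j\in\cB_x$, and empty otherwise. Let $X(\vt)$ be the space of all
$\xi\in\bR^J$ such that
\[
\sum_j\xi_j=0,\qquad \xi_j=0\ \mbox{ if }\vt\notin\Gamma_j,\qquad
\xi_i=\xi_j\ \mbox{ if }i,j\in\cF_x .
\]

\begin{definition}\label{def3.1}
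Let $Y_x:=\{\phi\in H^1(S^1)^J:\phi(\vt)\in X(\vt)\ \forall\vt\}$. The local
exponent $\lambda_x\ge0$ and the singular exponent $\lambda$ are given by
\[
\lambda_x^2:=\min_{0\ne\phi\in Y_x}
\frac{\int_{S^1}|\phi'|^2\,d\vt}{\int_{S^1}|\phi|^2\,d\vt},\qquad
\lambda:=\min\Bigl\{1,\ \min_{x\in\Sigma}\lambda_x\Bigr\},
\]
with $\lambda_x=\infty$ if $Y_x=\{0\}$.
\end{definition}

\begin{lemma}\label{lem3.1}
(i) $\lambda_x\ge1$ if $x\in\Sigma\cap\p\Ome$, and $\lambda\ge N^{-1/2}$.

(ii) If $x$ lies in the relative interiors of two nonparallel edges, then
$\lambda_x<1$.
\end{lemma}

\begin{proof}
(i) Let $\phi\in Y_x$. For $j\in\cB_x$ we have $\int\phi_j^2\le\int(\phi_j')^2$,
because $|\Gamma_j|\le\pi$. If $x\in\p\Ome$, all other components vanish. If
$x\in\Ome$, the components with index in $\cF_x$ equal
$-n^{-1}\sum_{j\in\cB_x}\phi_j$. For each $\vt$ this sum has at most $N-n$
nonzero terms. Hence $|\phi|^2\le(N/n)\sum_{j\in\cB_x}\phi_j^2$.

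(ii) Such a point lies in $\Ome$. We may assume that $\Gamma_1=(0,\pi)$ and
$\Gamma_2=(\beta,\beta+\pi)$ with $0<\beta<\pi$. Take $\phi_1=(\sin\vt)_+$,
$\phi_2=(\sin(\vt-\beta))_+$, $\phi_j=-(\phi_1+\phi_2)/n$ for $j\in\cF_x$, and
$\phi_j=0$ otherwise. Then
\[
\int_{S^1}\bigl(|\phi'|^2-|\phi|^2\bigr)d\vt
=\frac2n\int_\beta^\pi\cos(2\vt-\beta)\,d\vt=-\frac2n\sin\beta<0 .
\]
Hence $\lambda_x<1$.
\end{proof}

\section{Sharp condition number estimates}\label{sec-4}
Operator norms do not change under a dilation of $\Ome$. {\em In the lemmas,
propositions and proofs of this section we therefore rescale so that $H=1$.} The
theorems are stated in the original variables. We use $\Lambda_\gamma$ and
$\gamma$ as defined in \eqref{eq1.1}. ``Small $h$'' means $h\le h_0$, where
$h_0$ has the same dependence as the generic constants.

Let $B_r(y)$ denote an open disc, and let $tB$ be the disc concentric with $B$
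and $t$ times as large. We call a disc {\em flat} if it contains no point of
$\Sigma$ and all edges which meet it lie on one line. Note that $\p\Ome$ is a
union of edges. Disjoint edges have distance $\gtrsim1$, nonparallel edges form
angles $\gtrsim1$, and distinct points of $\Sigma$ have distance $\gtrsim1$.
Hence there are $R,c_0\in(0,\frac18)$, depending only on $m$, with the
following properties.
\begin{itemize}
\item[(G$_1$)] If $x\in\Sigma$, then $B_{2R}(x)\cap\Sigma=\{x\}$, and every edge
which meets $B_{2R}(x)$ contains $x$.
\item[(G$_2$)] $B_r(y)$ is flat if $r\le c_0\min\{1,{\rm dist}(y,\Sigma)\}$.
\end{itemize}
We fix a smooth cutoff function $\omega(r)\in[0,1]$ which equals $1$ for
$r\le R/2$ and $0$ for $r\ge3R/4$. Since coarse triangles have area at least
$1/2$, we also have
\begin{equation}\label{eq4.1}
|\cP_0v|_p\lesssim|\cP_0v|_2\le|v|_2\qquad\mbox{for }p\ge2 .
\end{equation}

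\subsection{Lower bound for $\Pad^{-1}$}\label{sec-4.1}
We include a shift $\nu\ge0$, which will be needed for the damped iteration. In
this subsection the constants may also depend on $\nu$. For
$x\in\Sigma\cap\Ome$ define
\begin{equation}\label{eq4.2}
\lambda_x(\nu)^2:=\min\frac{\sum_j\|\phi_j'\|^2+(n+\nu)^{-1}\|\sum_j\phi_j'\|^2}
{\sum_j\|\phi_j\|^2+(n+\nu)^{-1}\|\sum_j\phi_j\|^2}.
\end{equation}
Here $j$ runs over $\cB_x$, the functions $\phi_j\in H^1_0(\Gamma_j)$ are not
all zero, and the norm is that of $L^2(S^1)$. Clearly
\begin{equation}\label{eq4.3}
\lambda_x(0)=\lambda_x,\qquad 0<\lambda_x(\nu)^2\le(1+\nu)\lambda_x^2 .
\end{equation}
We fix one minimizer for each of the finitely many local configurations.

\begin{lemma}\label{lem4.1}
Suppose that $\mu:=\lambda_x(\nu)<1$. Let $(\phi_j)$ be a minimizer in
\eqref{eq4.2}, and let $\psi:=-(n+\nu)^{-1}\sum_j\phi_j$. Then $\psi\ne0$, and
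$r^\mu(\psi-\phi_j)$ is harmonic in the sector over $\Gamma_j$. Moreover, $\psi$
and the $\phi_j$ are smooth on each closed arc between consecutive endpoints of
the arcs $\Gamma_j$.
\end{lemma}

\begin{proof}
Varying $\phi_j$ gives $(\psi-\phi_j)''+\mu^2(\psi-\phi_j)=0$ on $\Gamma_j$,
which is the harmonicity. Consider an arc between consecutive endpoints, and
suppose that it lies in exactly $k$ of the $\Gamma_j$, $j\in\cB_x$. On this arc
the corresponding $k$ functions $\psi-\phi_j$ add up to $(k+n+\nu)\psi$. This
gives the smoothness. If $\psi=0$, then $\phi_j''+\mu^2\phi_j=0$ on $\Gamma_j$
with zero boundary values. Since $\mu|\Gamma_j|<\pi$, all $\phi_j$ would vanish.
\end{proof}

Interpolating the singular function does not suffice, because the
interpolation error near $x$ can be as large in $W^{1,p}$ as the interpolant
itself. We correct the interpolant by a solve in the energy norm.

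\begin{proposition}\label{prop-low}
Let $p>2$, $x\in\Sigma\cap\Ome$ and $\sigma:=1-2/p-\lambda_x(\nu)\ge0$. Then for
small $h$ there exists $v\in V$ such that
\begin{equation}\label{eq4.4}
|v|_2+|(\Pad+\nu\cI)v|_p\lesssim1,\qquad |v|_p\gtrsim\Lambda_\sigma .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu$, $\psi$ and $\phi_j$ be as in Lemma \ref{lem4.1}. Define
\[
\zeta:=\omega,\ \ Z:=1\quad\mbox{if }\sigma>0,\qquad
\zeta:=\omega\log\frac1{r+h},\ \ Z:=\log\frac1h\quad\mbox{if }\sigma=0 .
\]
In both cases $0\le\zeta\le\min\{Z,\log(1/r)\}$ for $r\le R$, and
$r|\zeta'|+r^2|\zeta''|\lesssim r/(r+h)$. Since $(\mu-1)p=-2$ when $\sigma=0$,
we have in both cases
\begin{equation}\label{eq4.5}
\|r^\mu\zeta'\|_p\lesssim Z^{1/p}.
\end{equation}
Set $u:=\zeta r^\mu\psi$. Set $u_j:=\zeta r^\mu\phi_j$ for $j\in\cB_x$,
$u_j:=u$ for $j\in\cF_x$, and $u_j:=0$ for the remaining $j\ge1$. By (G$_1$),
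$u_j\in H^1_0(\Ome_j)$. Also $\sum_ju_j=-\nu u$ and $|u|_2\lesssim1$.

{\em Step 1: the right-hand side.} Let $j\in\cB_x$, $d_j:=r^\mu(\psi-\phi_j)$
and $w\in V_j$. Since $d_j$ is harmonic in the sector and has locally finite
energy, $(\nab d_j,\nab(\zeta w))=0$. Therefore
\begin{align*}
a(u-u_j,w)&=(d_j\nab\zeta,\nab w)-(\nab d_j\cdot\nab\zeta,w)\\
&\lesssim\|r^\mu\zeta'\|_p\bigl(|w|_{p'}+\|w/r\|_{p'}\bigr)
\lesssim Z^{1/p}|w|_{p'} .
\end{align*}
Here we used \eqref{eq4.5} and Hardy's inequality in the plane, which holds
because $p'<2$. Define
\[
g:=\Pad u-\sum_{j=1}^J\cP_ju_j=\cP_0u+\sum_{j\in\cB_x}\cP_j(u-u_j)\in V .
\]
Lemma \ref{lem2.1}(i) and \eqref{eq4.1} give $|g|_p\lesssim Z^{1/p}$. We put
$v:=(\Pad+\nu\cI)^{-1}g$.

{\em Step 2: $v$ is close to $u$ in the energy norm.} The mesh resolves the
edges. Hence $u$ is smooth on each triangle at distance at least $h$ from $x$,
and $|D^2u|\lesssim Zr^{\mu-2}$ there. On the boundedly many other triangles we
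use $|u|+r|\nab u|\lesssim Zr^\mu$. The same bounds hold for $u_j$. As
$0<\mu<1$, we obtain
\[
|u-I_hu|_2+\sum_j|u_j-I_hu_j|_2\lesssim Zh^\mu .
\]
Since $I_hu_j\in V_j$, we have $\nu I_hu=-\sum_j\cP_jI_hu_j$. Thus
\[
(\Pad+\nu\cI)(I_hu-v)=\Pad(I_hu-u)-\sum_{j=1}^J\cP_j(I_hu_j-u_j).
\]
By \eqref{eq2.3} and Lemma \ref{lem2.1}(ii) it follows that
\begin{equation}\label{eq4.6}
|u-v|_2\lesssim Zh^\mu,\qquad\mbox{and hence}\qquad|v|_2\lesssim1 .
\end{equation}

{\em Step 3: $v$ is large in $W^{1,p}$.} Let
$A_\rho:=B_{2\rho}(x)\setminus B_\rho(x)$ with $\rho\le\sqrt h$. For small $h$
we have $\mu\zeta+r\zeta'\gtrsim Z$ on $A_\rho$. Since
$\p_ru=(\mu\zeta+r\zeta')r^{\mu-1}\psi$, this gives
$\|\nab u\|_{2,A_\rho}\gtrsim Z\rho^\mu$. By \eqref{eq4.6}, the same bound holds
for $v$ if $\rho\ge Kh$, where $K$ is a large constant. H\"older's inequality
then yields
\[
\|\nab v\|_{p,A_\rho}\gtrsim\rho^{2/p-1}Z\rho^\mu=Z\rho^{-\sigma}
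\qquad\mbox{for }Kh\le\rho\le\sqrt h .
\]
If $\sigma>0$, we take $\rho=Kh$ and obtain \eqref{eq4.4}. If $\sigma=0$, we sum
over $\gtrsim Z$ disjoint annuli and obtain $|v|_p\gtrsim Z^{1+1/p}$. Then
$Z^{-1/p}v$ satisfies \eqref{eq4.4}.
\end{proof}

\subsection{Local estimates for decompositions of zero}\label{sec-4.2}
In this subsection $p>2$. We first record a local estimate of the type of
\cite{NS74}. For a disc $B$ of radius $\rho$ we write
\[
M_B(s):=\rho^{2/p-1}\bigl(\|\nab s\|_{2,2B}+\rho^{-1}\|s\|_{2,2B}\bigr).
\]

\begin{lemma}\label{lem4.2}
Let $B$ be a disc of radius $\rho\ge4h$, and let $1\le j\le J$. Suppose that
$s\in V$ vanishes on $\p\Ome_j\cap2B$, and that $a(s,w)=(G,\nab w)$ for all
$w\in V_j$ supported in $2B$. Then
\[
\|\nab s\|_{p,B\cap\Ome_j}\lesssim\|G\|_{p,2B}+M_B(s).
\]
\end{lemma}

\begin{proof}
Let $\eta$ be a standard cutoff function which equals $1$ on $\frac54B$ and $0$
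outside $\frac32B$. Let $U\subset2B$ be the union of the triangles which meet
$\frac32B$. The function $\tilde s$ which equals $I_h(\eta s)$ in $\Ome_j$ and
$0$ elsewhere belongs to $V_j$, and $\tilde s=s$ in $B\cap\Ome_j$. For
$w\in V_j$,
\begin{align*}
a(\tilde s,w)&=a(I_h(\eta s)-\eta s,w)+(s\nab\eta,\nab w)-(\nab s,w\nab\eta)\\
&\quad+a(s,\eta w-I_h(\eta w))+(G,\nab I_h(\eta w)).
\end{align*}
The inverse inequality $\|\nab s\|_{p,U}\lesssim h^{2/p-1}\|\nab s\|_{2,U}$ and
the embedding $H^1(2B)\subset L^p(2B)$ give
\[
h\rho^{-1}\|\nab s\|_{p,U}+\rho^{-1}\|s\|_{p,2B}\lesssim M_B(s).
\]
The Sobolev inequality $\|w\|_{2p/(p-2)}\lesssim|w|_{p'}$ and H\"older's
inequality give
\[
\|w\|_{p',2B}\lesssim\rho|w|_{p'},\qquad\|w\|_{2,2B}\lesssim\rho^{2/p}|w|_{p'} .
\]
By these bounds and \eqref{eq2.2}, each of the first four terms is
$\lesssim M_B(s)|w|_{p'}$. By \eqref{eq2.1}, the last term is
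$\lesssim\|G\|_{p,2B}|w|_{p'}$. Lemma \ref{lem2.1}(i) completes the proof.
\end{proof}

We now introduce the elliptic system mentioned in Section \ref{sec-1}. Let
\[
\cK:=\Bigl\{\bw=(w_1,\dots,w_J):\ w_j\in V_j,\ \sum_jw_j=0\Bigr\}.
\]
For tuples we use the Euclidean norm pointwise. We say that $\bz\in V^J$ is a
{\em solution in the open set $U$ with data} $\bF=(F_1,\dots,F_J)$ if
$\sum_jz_j=0$ in $U$, $z_j=0$ in $U\setminus\Ome_j$ for each $j$, and
\begin{equation}\label{eq4.7}
(\nab\bz,\nab\bw)=(\bF,\nab\bw)\qquad
\mbox{for all $\bw\in\cK$ supported in $U$.}
\end{equation}
Away from $\Sigma$ this system decouples into scalar problems.

\begin{lemma}\label{lem4.3}
Let $B$ be a disc with center in $\overline\Ome$ and radius at least $4h$, and
suppose that $2B$ is flat. If $\bz$ is a solution in $2B$ with data $\bF$, then
\[
\|\nab\bz\|_{p,B}\lesssim\|\bF\|_{p,2B}+M_B(\bz).
\]
\end{lemma}

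\begin{proof}
The edges meet $2B$ in at most one chord. Let $\cF$ be the set of $j$ with
$\Ome\cap2B\subset\Ome_j$. It is not empty, because the open sets $\Ome_j$ cover
$\Ome$. For $j\notin\cF$, the set $\Ome_j\cap2B$ is empty or is one side of the
chord. Let $\bar z$ and $\bar F$ be the means of $z_i$ and $F_i$ over $i\in\cF$.

Suppose that $\Ome_j$ meets $2B$, and put $s_j:=z_j-\bar z$. Then $s_j=0$ on
$\p\Ome_j\cap2B$. Indeed, if $j\in\cF$, this set lies in $\p\Ome$. If
$j\notin\cF$, it is the chord. There all $z_k$ with $k\notin\cF$ vanish, and
hence so does $\bar z$.

Let $w\in V_j$ be supported in $2B$, and let $i\in\cF\setminus\{j\}$. The tuple
with $w$ in place $j$, $-w$ in place $i$ and zero elsewhere belongs to $\cK$.
Inserting it into \eqref{eq4.7} and averaging over $i\in\cF$ gives
$a(s_j,w)=(F_j-\bar F,\nab w)$. So Lemma \ref{lem4.2} applies to $s_j$.

Finally, at almost every $y\in B\cap\Ome$ the vectors $\nab z_j(y)$ with
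$y\in\Ome_j$ add up to zero, and the others vanish. Therefore
$|\nab\bz(y)|^2\le\sum_{j:\,y\in\Ome_j}|\nab s_j(y)|^2$, and the lemma follows.
\end{proof}

The next lemma is the key to the upper bound. It shows that the discrete system
has the same exponent $\lambda$ as the continuous one, with no loss.

\begin{lemma}\label{lem4.4}
Let $x\in\Sigma$ and $B_r:=B_r(x)$. If $h$ is small and $\bz$ is a solution in
$B_{2R}$ with data $\bF$, then
\[
\|\nab\bz\|_{p,B_{R/2}}\lesssim\Lambda_\gamma
\bigl(\|\bF\|_{p,B_R}+\|\bz\|_{H^1(B_R)}\bigr).
\]
\end{lemma}

\begin{proof}
{\em Step 1: reduction.} Let $\Pi$ be the orthogonal projection of $\bR^J$ which
replaces the components with index in $\cF_x$ by their mean; it is the identity
if $\cF_x$ is empty. As in the previous proof, the nonzero components of
$\bz-\Pi\bz$ satisfy scalar equations in $B_R$. Lemma \ref{lem4.2} with
$B=B_{R/2}$ gives the desired bound for them. Since $\Pi$ preserves the test
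functions supported in $B_{2R}$, $\Pi\bz$ is a solution in $B_{2R}$ with data
$\Pi\bF$. We may therefore assume that $\bz=\Pi\bz$.

Then $\bz(r,\cdot)\in Y_x$ for $0<r\le R$, so that
$\lambda^2\int|\bz|^2d\vt\le\int|\p_\vt\bz|^2d\vt$. Consequently, for almost
every such $r$,
\begin{equation}\label{eq4.8}
\lambda^2\int\frac{|\bz|^2}{r^2}\,d\vt\le\int|\nab\bz|^2d\vt,\qquad
\Bigl|\int\bz\cdot\p_r\bz\,d\vt\Bigr|\le\frac r{2\lambda}\int|\nab\bz|^2d\vt .
\end{equation}

{\em Step 2: decay of the energy.} Let $r_k:=2^{-k}R$, and let $k_*$ be the
largest $k$ with $r_k\ge Kh$, where $K$ is a large constant. Set
\[
e_k:=r_k^{-\lambda}\|\nab\bz\|_{2,B_{r_k}},\qquad
f_k:=r_k^{-\lambda}\|\bF\|_{2,B_{r_k}} .
\]
We claim that
\begin{equation}\label{eq4.9}
e_k\lesssim e_0+\sum_{l=0}^kf_l\qquad\mbox{for }0\le k\le k_* .
\end{equation}
Fix $k$, and put $\rho:=r_k$, $\eta:=\omega(r)(r+\rho)^{-2\lambda}$ and
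$\varpi:=(r+\rho)^{-2\lambda-1}$. We test \eqref{eq4.7} with
$\bw:=I_h(\eta\bz)$, which belongs to $\cK$ and is supported in $B_R$. For
$r\le R/2$ we have the identity $\eta-r|\eta'|/(2\lambda)=\rho\varpi$. For
$R/2\le r\le R$ the functions $\eta$, $\eta'$ and $\rho\varpi$ are bounded. Thus
\eqref{eq4.8} gives
\begin{equation}\label{eq4.10}
(\nab\bz,\nab(\eta\bz))\ge\rho\int_{B_R}\varpi|\nab\bz|^2-Ce_0^2 .
\end{equation}

For a triangle $T\subset B_R$ let $r_T:=\max_Tr$ and
$E_T:=\|\nab\bz\|_{2,T}+\|\bz/r\|_{2,T}$. We have
$|\nab\eta|+r|D^2\eta|\lesssim\varpi$, and $r+\rho\simeq r_T+\rho$ on $T$.
The minimum in \eqref{eq2.2} is therefore $\lesssim h\varpi(r_T)/r_T$: use its
first entry if $r_T\le2h$ and its second entry otherwise. Hence \eqref{eq2.2}
and \eqref{eq2.1} give
\[
\|\nab(\eta\bz-\bw)\|_{2,T}\lesssim h\varpi(r_T)E_T,\qquad
\|\nab\bw\|_{2,T}\lesssim(r_T+\rho)^{-2\lambda}E_T .
\]
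By the first of these bounds and \eqref{eq4.8},
\[
|(\nab\bz,\nab(\eta\bz-\bw))|\le Ch\int_{B_R}\varpi|\nab\bz|^2,
\]
with $C$ independent of $K$. Since $\rho\ge Kh$, this term is absorbed by
\eqref{eq4.10} when $K\ge2C$. As $\rho\varpi\gtrsim\rho^{-2\lambda}$ in
$B_\rho$, we conclude that $e_k^2\lesssim e_0^2+|(\bF,\nab\bw)|$.

If $l$ is the largest index $\le k$ with $T\subset B_{r_l}$, then
$r_T+\rho\ge r_l/2$. Grouping the triangles according to $l$ and using
\eqref{eq4.8} again, we get $|(\bF,\nab\bw)|\lesssim\sum_{l\le k}f_le_l$. Thus
$e_k^2\lesssim e_0^2+\sum_{l\le k}f_le_l$ for all $k\le k_*$. Applying this
at an index where $\max_{l\le k}e_l$ is attained proves \eqref{eq4.9}.

{\em Step 3: summation.} Let $A_k:=B_{r_k}\setminus B_{r_{k+1}}$ and
$A_k^+:=A_{k-1}\cup A_k\cup A_{k+1}$. For $1\le k\le k_*$ we cover
$A_k\cap\overline\Ome$ by boundedly many discs of radius $c_0r_k/4$ centered in
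this set. Their doubles lie in $A_k^+$ and are flat by (G$_1$) and (G$_2$). We
take $K\ge16/c_0$, so that Lemma \ref{lem4.3} applies. In $B_{r_{k_*+1}}$ we use
the inverse inequality instead. Since $2/p-1+\lambda=-\gamma$, we obtain with
\eqref{eq4.8}
\[
\|\nab\bz\|_{p,A_k}\lesssim\|\bF\|_{p,A_k^+}+r_{k-1}^{-\gamma}e_{k-1},\qquad
\|\nab\bz\|_{p,B_{r_{k_*+1}}}\lesssim r_{k_*}^{-\gamma}e_{k_*} .
\]
It remains to bound $(r_k^{-\gamma}e_k)_{k\le k_*}$ in $\ell^p$. By H\"older's
inequality,
\[
g_l:=r_l^{-\gamma}f_l\lesssim\sum_{i\ge l}2^{-(i-l)(1-2/p)}\|\bF\|_{p,A_i},
\]
so $\|g\|_{\ell^p}\lesssim\|\bF\|_{p,B_R}$. By \eqref{eq4.9},
\[
r_k^{-\gamma}e_k\lesssim2^{k\gamma}e_0+\sum_{l=0}^k2^{(k-l)\gamma}g_l .
\]
Since $\sum_{k=0}^{k_*}2^{k\gamma}\lesssim\Lambda_\gamma$, Young's convolution
inequality completes the proof.
\end{proof}

\subsection{Condition number estimate for $\Pad$}\label{sec-4.3}
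To obtain constants which do not depend on the number of subdomains, we need one
estimate on scales larger than $H$. Let $Q$ run over the unit lattice squares in
$\Ome$, and set
\[
[G]_p:=\Bigl(\sum_Q\|G\|_{2,Q}^p\Bigr)^{1/p}\le\|G\|_p\qquad(p>2).
\]
Let $\cK^+$ be the set of $\bz=(z_0,\dots,z_J)$ with $z_j\in V_j$ and
$\sum_{j=0}^Jz_j=0$. We write $Q^*$ for a square concentric with $Q$ whose side
is a sufficiently large constant. Friedrichs' inequality on the $\Ome_j$ and the
relation $z_0=-\sum_{j\ge1}z_j$ give
\begin{equation}\label{eq4.11}
\|\bz\|_{H^1(Q)}\lesssim\|\nab\bz\|_{2,Q^*}\qquad\forall\bz\in\cK^+ .
\end{equation}

\begin{lemma}\label{lem4.5}
Let $p>2$. Suppose that $\bz\in\cK^+$ and $(\nab\bz,\nab\bw)=(\bF,\nab\bw)$ for
all $\bw\in\cK^+$. Then $[\nab\bz]_p\lesssim\|\bF\|_p$.
\end{lemma}

\begin{proof}
For a Lipschitz function $\eta$, define $\bw(\eta)\in\cK^+$ by
\[
w_0:=I_H(\eta z_0),\qquad
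w_j:=I_h\bigl(\eta z_j+\chi_j(\eta z_0-w_0)\bigr)\quad(j\ge1).
\]
The map $\eta\mapsto\bw(\eta)$ is linear, and $\bw(1)=\bz$. By \eqref{eq2.1} and
\eqref{eq4.11}, after enlarging $Q^*$,
\[
\|\nab\bw(\eta)\|_{2,Q}\lesssim\|\eta\|_{W^{1,\infty}(Q^*)}\|\nab\bz\|_{2,Q^*}.
\]
Let $y_Q$ be the center of $Q$. Fix a square $Q_0$, and take
$\eta(y)=e^{-\epsilon|y-y_{Q_0}|}$ with $0<\epsilon\le1$. Applying the last
bound to $\eta-\eta_Q$, where $\eta_Q:=\eta(y_Q)$, gives
\[
\|\nab\bw(\eta)-\eta_Q\nab\bz\|_{2,Q}\lesssim\epsilon\,\eta_Q\|\nab\bz\|_{2,Q^*}.
\]
We test with $\bw(\eta)$. The weights of neighboring squares are comparable, so
$S:=\sum_Q\eta_Q\|\nab\bz\|_{2,Q}^2$ satisfies
\[
S\le C\epsilon S+CS^{1/2}\Bigl(\sum_Q\eta_Q\|\bF\|_{2,Q}^2\Bigr)^{1/2}.
\]
For a fixed small $\epsilon$ this yields
$\|\nab\bz\|_{2,Q_0}^2\lesssim\sum_Qe^{-\epsilon|y_Q-y_{Q_0}|}\|\bF\|_{2,Q}^2$.
Young's inequality in $\ell^{p/2}$ gives
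$[\nab\bz]_p\lesssim[\bF]_p\le\|\bF\|_p$.
\end{proof}

We can now bound the inverse. The proof starts from the known fact that
$(\cP_j\Pad^{-1}g)_j$ is the decomposition of $g$ with least energy
(cf. \cite[Chapter 2]{TW05}).

\begin{proposition}\label{prop-up}
If $p>2$, then $|\Pad^{-1}|_p\lesssim\Lambda_\gamma$.
\end{proposition}

\begin{proof}
Let $g\in V$ and $v:=\Pad^{-1}g$. Let $g=\sum_{j=0}^Jg_j$ be the decomposition
of Lemma \ref{lem2.1}(iii), and put $z_j:=g_j-\cP_jv$ and $F_j:=\nab g_j$. Then
$\bz\in\cK^+$. For $\bw\in\cK^+$ we have
$\sum_ja(\cP_jv,w_j)=a(v,\sum_jw_j)=0$, that is,
$(\nab\bz,\nab\bw)=(\bF,\nab\bw)$. Lemma \ref{lem4.5}, \eqref{eq4.11} and the
equivalence of norms on coarse triangles give
\begin{equation}\label{eq4.12}
\|z_0\|_{W^{1,p}(\Ome)}\lesssim[\nab\bz]_p\lesssim\|\bF\|_p\lesssim|g|_p .
\end{equation}

For $j\ge1$ put $\tilde z_j:=z_j+I_h(\chi_jz_0)$ and
$\tilde F_j:=F_j+\nab I_h(\chi_jz_0)$. Then $\tilde\bz\in\cK$ is a solution in
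the whole plane with data $\tilde\bF$. By \eqref{eq2.1} and \eqref{eq4.12},
$\|\tilde\bF\|_p+[\nab\tilde\bz]_p\lesssim|g|_p$.

By (G$_2$), we can cover $\overline\Ome$ by the discs $B_{R/2}(x)$,
$x\in\Sigma$, and by discs of radius $c_0R/4$ with flat doubles, in such a way
that the doubled discs have bounded overlap. We add the $p$th powers of the
estimates in Lemmas \ref{lem4.3} and \ref{lem4.4} and use \eqref{eq4.11}. For
small $h$ this gives
\[
\|\nab\tilde\bz\|_p\lesssim\Lambda_\gamma
\bigl(\|\tilde\bF\|_p+[\nab\tilde\bz]_p\bigr)\lesssim\Lambda_\gamma|g|_p .
\]
For the remaining $h$ the same bound follows from the inverse inequality.
Together with \eqref{eq4.12} it yields
$(\sum_j|\cP_jv|_p^p)^{1/p}\lesssim\Lambda_\gamma|g|_p$.

Finally, decompose $w\in V$ by Lemma \ref{lem2.1}(iii) with exponent $p'$. Then
\[
a(v,w)=\sum_{j=0}^Ja(\cP_jv,w_j)\lesssim\Lambda_\gamma|g|_p|w|_{p'} ,
\]
and Lemma \ref{lem2.1}(i) gives $|v|_p\lesssim\Lambda_\gamma|g|_p$.
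\end{proof}

Propositions \ref{prop-low} and \ref{prop-up} together give the main theorem.

\begin{theorem}\label{thm-main}
Assume (DA$_1$)--(DA$_3$). Let $1<p<\infty$ and $\gamma=|1-2/p|-\lambda$, with
$\lambda$ as in Definition \ref{def3.1}. Then
\[
\kappa_a(\Pad)\simeq
\begin{cases}1&\mbox{if }\gamma<0,\\ \log(H/h)&\mbox{if }\gamma=0,\\
(H/h)^\gamma&\mbox{if }\gamma>0,\end{cases}
\]
with constants which depend only on $p$, $m$ and $N$.
\end{theorem}

\begin{proof}
The case $p=2$ is \eqref{eq2.3}. Since $\Pad^*=\Pad$ and $\gamma$ is the same
for $p$ and $p'$, \eqref{eq2.4} reduces the other cases to $p>2$. The upper
bound is then Proposition \ref{prop-up}. If $\gamma<0$, or if $h$ is not small,
the lower bound follows from $\kappa_a\ge1$. Otherwise $\lambda<1$, so that
$\lambda=\lambda_x$ for some $x\in\Sigma\cap\Ome$ by Lemma \ref{lem3.1}(i). We
apply Proposition \ref{prop-low} with $\nu=0$.
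\end{proof}

\subsection{Hybrid, damped and multiplicative methods}\label{sec-4.4}
The next theorem shows that the growth is removed neither by a multiplicative
coarse correction nor by damping.

\begin{theorem}\label{thm-hy}
Assume (DA$_1$)--(DA$_3$), and let $1<p<\infty$.

(i) For every $\alpha>0$ we have $\kappa_a(\Phy)\ge c\Lambda_\gamma$, where
$c>0$ depends only on $p$, $m$, $N$ and $\alpha$.

(ii) If $0<\epsilon<\gamma$, then for every damping parameter $\tau>0$,
\[
\sup_{k\ge0}\|(\cI-\tau\Pad)^k\|_a\ge c\,(H/h)^{\gamma-\epsilon},
\]
where $c>0$ depends only on $p$, $m$, $N$ and $\epsilon$.
\end{theorem}

\begin{proof}
We may assume that $\gamma\ge0$ and that $h$ is small. Choose
$x\in\Sigma\cap\Ome$ with $\lambda_x=\lambda$.

(i) We have
$(\cI-\cP_0)\Phy(\cI-\cP_0)=(\cI-\cP_0)\Pad(\cI-\cP_0)$. By \eqref{eq2.3} this
operator has spectral radius $\gtrsim1$, so $|\Phy|_p\gtrsim1$. Let
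$q:=\max\{p,p'\}$, and let $v$ be given by Proposition \ref{prop-low} with
exponent $q$ and $\nu=0$. By \eqref{eq4.1} and \eqref{eq4.4},
$|\cP_0v|_q+|\widehat\cP v|_q\lesssim1$. Since
$\Phy^*=\alpha\cP_0+\widehat\cP(\cI-\alpha\cP_0)$, it follows that
$|\Phy v|_q+|\Phy^*v|_q\lesssim1+\alpha$. As $|v|_q\gtrsim\Lambda_\gamma$, the
claim follows from \eqref{eq2.4}.

(ii) By \eqref{eq2.4} we may assume that $p>2$. By \eqref{eq4.3} we can fix
$\nu>0$ such that $1-2/p-\lambda_x(\nu)\ge\gamma-\epsilon$. If the supremum $S$
in question is finite, then
\[
(\Pad+\nu\cI)^{-1}=\tau\sum_{k\ge0}(1+\tau\nu)^{-k-1}(\cI-\tau\Pad)^k ,
\]
and this operator has norm at most $S/\nu$. Now apply Proposition
\ref{prop-low}.
\end{proof}

The multiplicative method behaves differently. Every point is interior to some
subdomain, and the solve on that subdomain removes any singularity at the point.

\begin{theorem}\label{thm-mu}
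Assume (DA$_1$)--(DA$_3$), and let $1<p<\infty$. There is a constant $C$, which
may depend on $p$ and on the decomposition but not on $h$, such that
$\|\Emu^k\|_a\le C\varrho^k$ for all $k\ge0$, and
$\kappa_a(\cI-\Emu)\le C$.
\end{theorem}

\begin{proof}
The case $p=2$ is \eqref{eq2.3}. Let $q:=\max\{p,p'\}>2$, and let $\cE$ be
$\Emu$ or $\Emu^*$. The latter is the same product in the reverse order. We
claim that $|\cE v|_q\le C|v|_2$. By the inverse inequality it suffices to
prove this for $h$ below a threshold which depends on the decomposition.

Let $y\in\overline\Ome$, and choose $i$ with $\chi_i(y)\ge1/J$. Then
$\Ome\cap B_\rho(y)\subset\Ome_i$ for $\rho=1/(mJ)$. We apply the factors of
$\cE$ to $v$ one at a time. Every intermediate result $e$ satisfies
$|e|_2\le|v|_2$. Immediately after the factor $\cI-\cP_i$, Lemma \ref{lem4.2}
with $G=0$ gives $\|\nab e\|_{q,B_{\rho/2}(y)}\le C|v|_2$. Each later factor
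$\cI-\cP_j$ preserves such a bound on a disc of half the radius. For $j\ge1$
this follows from Lemma \ref{lem4.2} with $s=\cP_je$ and $G=\nab e$, and for
$j=0$ from \eqref{eq4.1}. A finite covering of $\overline\Ome$ proves the claim.

By \eqref{eq2.3} we now have
$|\cE^kv|_q\le C\varrho^{k-1}|v|_2\le C\varrho^k|v|_q$ for $k\ge1$. The theorem
follows from \eqref{eq2.4} and the Neumann series.
\end{proof}

\section{Application to standard decompositions and to convection-diffusion
problems}\label{sec-5}

\subsection{Computation of the critical exponent}\label{sec-5.1}
By Theorem \ref{thm-main}, $\kappa_a(\Pad)$ remains bounded as $h\to0$ if and
only if $\max\{p,p'\}<p^*=2/(1-\lambda)$. The computation of $\lambda$ reduces
to a finite dimensional problem.

\begin{lemma}\label{lem5.1}
Let $x\in\Sigma\cap\Ome$. Let $\vt_1,\dots,\vt_L$ be cyclically ordered
directions which include all endpoints of the arcs $\Gamma_j$, and suppose that
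each gap $\beta_i$ from $\vt_i$ to $\vt_{i+1}$ is less than $\pi$. Let
$0<\mu\le1$. Then $\lambda_x\ge\mu$ if and only if
\begin{equation}\label{eq5.1}
\sum_{i=1}^L\frac{(|\xi^i|^2+|\xi^{i+1}|^2)\cos\mu\beta_i-2\,\xi^i\cdot\xi^{i+1}}
{\sin\mu\beta_i}\ge0\qquad\forall\xi^i\in X(\vt_i).
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu\beta_i<\pi$, the integral of $|\phi'|^2-\mu^2|\phi|^2$ over the $i$th
gap, with end values $\xi^i$ and $\xi^{i+1}$, is minimized by
\[
\phi(\vt)=\frac{\xi^i\sin\mu(\vt_{i+1}-\vt)+\xi^{i+1}\sin\mu(\vt-\vt_i)}
{\sin\mu\beta_i}.
\]
The minimum is $\mu$ times the $i$th term of \eqref{eq5.1}. These pieces form an
element of $Y_x$, because a set $\Gamma_j$ which contains $\vt_i$ also contains
both adjacent open gaps.
\end{proof}

For rectangles there is a closed formula.

\begin{proposition}\label{prop5.1}
Suppose that the $\Ome_j$ are axis-parallel rectangles, and let
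$x\in\Sigma\cap\Ome$. For $i=1,\dots,4$, let $k_i$ be the number of $j\in\cB_x$
with $i\pi/2\in\Gamma_j$, and put $d_i:=k_i/(k_i+n)$. Then
\begin{equation}\label{eq5.2}
\cos\Bigl(\frac\pi2\min\{1,\lambda_x\}\Bigr)
=\frac12\sqrt{(d_1+d_3)(d_2+d_4)}\le\frac{N-1}{N+1}.
\end{equation}
\end{proposition}

\begin{proof}
With $\vt_i=i\pi/2$, condition \eqref{eq5.1} becomes
$\cos(\mu\pi/2)\sum_i|\xi^i|^2\ge\sum_i\xi^i\cdot\xi^{i+1}$. Let $s_i$ be the
common value of the components of $\xi^i$ with index in $\cF_x$. No arc
$\Gamma_j$, $j\in\cB_x$, contains two of the four directions. Hence
$\xi^i\cdot\xi^{i+1}=ns_is_{i+1}$. If $k_i=0$, then $\xi^i=0$. Otherwise the
least value of $|\xi^i|^2$ for given $s_i$ is
$ns_i^2+n^2s_i^2/k_i=ns_i^2/d_i$. Writing $s_i=\sqrt{d_i}\,y_i$, we arrive at
the condition
\[
\cos(\mu\pi/2)\,|y|^2\ge\bigl(\sqrt{d_1}y_1+\sqrt{d_3}y_3\bigr)
\bigl(\sqrt{d_2}y_2+\sqrt{d_4}y_4\bigr)\qquad\forall y\in\bR^4 .
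\]
This proves the equality in \eqref{eq5.2}.

By symmetry we may assume that $d_1\ge d_3$ and $d_2\ge d_4$. The subdomains
counted by $k_1$, $k_2$ and $n$ are distinct, and near $x$ they all cover the
quadrant between $\vt_1$ and $\vt_2$. Thus $k_1+k_2\le N-n$. By concavity of
$k\mapsto k/(k+n)$, the middle term of \eqref{eq5.2} is at most
$(d_1+d_2)/2\le(N-n)/(N+n)\le(N-1)/(N+1)$.
\end{proof}

Let $\cT^\circ$ be the uniform triangulation obtained by cutting each square of
the grid $H\bZ^2$ along its diagonal of slope $1$, where $H\le1/2$. We consider
three decompositions.

\medskip
{\bf Example 1.} Divide $\Ome$ into at least four squares of side $\ell H$. Move
each side outward by $\delta H$ and intersect with $\Ome$. Here $\ell$ and
$\delta$ are fixed integers with $1\le\delta<\ell/2$.

\smallskip
{\bf Example 2.} Take the square patches $\Ome\cap(y+(-H,H)^2)$,
$y\in H\bZ^2\cap\overline\Ome$.

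\smallskip
{\bf Example 3.} Take the interiors of the vertex patches of $\cT^\circ$,
including those of the boundary vertices.

\medskip
These satisfy (DA$_1$) and (DA$_2$) with $m$ and $N$ independent of $H$. For
(DA$_3$) one may take $\cT_H=\cT^\circ$ and its uniform refinements.

\begin{theorem}\label{thm5.1}
(i) The critical exponent is $p^*=\pi/\arcsin(1/4)$ in Example 1, $p^*=6$ in
Example 2, and $p^*=\infty$ in Example 3.

(ii) Let $N\ge5$ be odd and $1<p<\infty$. Consider all decompositions into
axis-parallel rectangles which satisfy (DA$_1$)--(DA$_3$) with this $N$ and some
$m$. Then $\kappa_a(\Pad)$ remains bounded as $h\to0$ for each of them if and
only if
\[
\Bigl|1-\frac2p\Bigr|<\frac4\pi\arctan\frac1{\sqrt N}.
\]

(iii) For every $p\in(1,\infty)\setminus\{2\}$ there is a fixed decomposition
into rectangles for which assumptions (SA$_0$)--(SA$_3$) of \cite{FL13} hold
uniformly in $h$, while $\kappa_a(\Pad)$ and $\kappa_a(\Phy)$ grow at least like
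a positive power of $1/h$.
\end{theorem}

\begin{proof}
(i) In Example 1, near each $x\in\Sigma\cap\Ome$ one subdomain is the whole
plane, two are orthogonal half-planes, and one is a quadrant. Up to symmetry,
$(d_i)=(\frac12,\frac12,0,0)$, so $\cos(\pi\lambda/2)=1/4$. In Example 2 all
$d_i$ equal $1/2$, so $\cos(\pi\lambda/2)=1/2$. This gives the first two values.

In Example 3, $\Sigma$ is the set of vertices of $\cT^\circ$. At an interior
vertex we have $n=1$, and we use the directions
$0,\frac\pi4,\frac\pi2,\pi,\frac{5\pi}4,\frac{3\pi}2$. Each of them lies in
exactly one of the six arcs $\Gamma_j$, $j\in\cB_x$, and different directions
lie in different arcs. Thus $|\xi^i|^2=2s_i^2$ and
$\xi^i\cdot\xi^{i+1}=s_is_{i+1}$. For $\mu=1$ the sum in \eqref{eq5.1} equals
\begin{align*}
&(s_1-\sqrt2s_2)^2+(s_3-\sqrt2s_2)^2+(s_3-s_4)^2\\
&\qquad+(s_4-\sqrt2s_5)^2+(s_6-\sqrt2s_5)^2+(s_6-s_1)^2\ge0 .
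\end{align*}
Hence $\lambda=1$.

(ii) By \eqref{eq5.2} and Lemma \ref{lem3.1}(i),
\[
\lambda\ge\frac2\pi\arccos\frac{N-1}{N+1}=\frac4\pi\arctan\frac1{\sqrt N}.
\]
In view of Theorem \ref{thm-main}, it suffices to show that equality can occur.
Write $N=2k+1$. Take Example 1 with $\delta=1$ and $\ell=2k+4$, and let $x$ be
the center of one of the original squares. Add the rectangles
$x+(0,iH)\times(-iH,iH)$, $i=1,\dots,k$, and their rotations about $x$ by
multiples of $\pi/2$, all with $\chi_j=0$. They lie in a region covered by only
one of the old subdomains, and no point lies in more than $2k$ of them. So at
most $N$ subdomains overlap. At $x$ we have $d_i=k/(k+1)=(N-1)/(N+1)$ for all
$i$, which gives equality.

(iii) Take the decomposition just constructed, with $N$ so large that
$\gamma>0$. Then apply Section \ref{sec-2.3} and Theorems \ref{thm-main} and
\ref{thm-hy}.
\end{proof}

\begin{remark}\label{rem5.1}
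(a) The critical exponent in Example 1 does not depend on the width of the
overlap or on the coarse triangulation. The width enters the constants through
$m$, and we have not tracked this dependence.

(b) The number $\frac4\pi\arctan N^{-1/2}$ is also the sharp H\"older exponent
found by Piccinini and Spagnolo \cite{PS72} for planar isotropic equations whose
coefficient has contrast $N$. Here the equation has constant coefficients, and
the multiplicity of the overlap takes the place of the contrast.

(c) The eigenvalues of $\Pad$ stay in a fixed positive interval by
\eqref{eq2.3}. The growth in Theorems \ref{thm-main} and \ref{thm-hy} therefore
cannot be seen in the spectrum, and it does not affect convergence in the
energy norm.
\end{remark}

\subsection{Convection-diffusion problems}\label{sec-5.2}
We finally show that lower order terms do not change the exponent. Fix
$\bb\in L^\infty(\Ome)^2$, $c\in L^\infty(\Ome)$, the subdomains and the coarse
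mesh. Let
\[
\ta(v,w):=a(v,w)+l(v,w),\qquad l(v,w):=(\bb\cdot\nab v+cv,w).
\]
Define $\tP_j$, $\tP_{\rm ad}$ and $\kappa_{\ta}$ as in Section \ref{sec-2.2},
with $\ta$ in place of $a$. In this subsection $C$ may depend on $p$ and on the
fixed data, but not on $h$. We make the following assumption.

\begin{itemize}
\item[(HA)] {\em Stability in $H^1$}. The form $\ta$ satisfies the inf-sup
condition in the norm $|\cdot|_2$ on $V,V_0,\dots,V_J$, uniformly in $h$, and
$|\tP_{\rm ad}^{-1}|_2\le C$.
\end{itemize}

For indefinite problems, estimates of this kind are the subject of \cite{CW92},
where the coarse mesh is required to be fine enough. If $\ta$ is coercive on
$H^1_0(\Ome)$, then (HA) always holds. Indeed, with the decomposition of Lemma
\ref{lem2.1}(iii) we have $\ta(v,v)=\sum_j\ta(\tP_jv,v_j)$, and therefore
\[
|v|_2^2\le C\sum_j|\tP_jv|_2^2\le C\,\ta(v,\tP_{\rm ad}v)
\le C|v|_2|\tP_{\rm ad}v|_2 .
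\]

\begin{theorem}\label{thm5.2}
Assume (DA$_1$)--(DA$_3$) and (HA), and let $1<p<\infty$. Then $\ta$ is weakly
coercive on $V,V_0,\dots,V_J$ with respect to $|\cdot|_p$ and $|\cdot|_{p'}$,
uniformly in $h$, and
\[
C^{-1}\Lambda_\gamma\le\kappa_{\ta}(\tP_{\rm ad})\le C\Lambda_\gamma .
\]
\end{theorem}

\begin{proof}
The case $p=2$ follows from (HA). Let $p>2$. The Sobolev embeddings give
\begin{equation}\label{eq5.3}
|l(v,w)|+|l(w,v)|\le C|v|_2|w|_{p'} .
\end{equation}
Let $S$ be one of the spaces, let $v\in S$, and put
$\sigma(v):=\sup_{w\in S}\ta(v,w)/|w|_{p'}$. Since $|w|_{p'}\le|w|_2$,
assumption (HA) gives $|v|_2\le C\sigma(v)$. Lemma \ref{lem2.1}(i) and
\eqref{eq5.3} then give $|v|_p\le C\sigma(v)$. The same argument applies to the
adjoint form. On spaces of equal finite dimension a form and its adjoint have
the same inf-sup constant. This proves weak coercivity for all exponents.

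For $w\in V_j$ we have $a((\tP_j-\cP_j)v,w)=l(v-\tP_jv,w)$. Hence, by
\eqref{eq5.3}, (HA) and Lemma \ref{lem2.1}(i),
\begin{equation}\label{eq5.4}
|(\tP_{\rm ad}-\Pad)v|_p\le C|v|_2 .
\end{equation}
In particular $|\tP_{\rm ad}|_p\le C$. Also $|\tP_{\rm ad}|_p\ge1/C$, because
(HA) bounds the moduli of the eigenvalues from below. If $\gamma\ge0$ and $h$ is
small, the function $v$ of Proposition \ref{prop-low}, with $\nu=0$ and
$\lambda_x=\lambda$, satisfies $|\tP_{\rm ad}v|_p\le C$ by \eqref{eq5.4}. This
proves the lower bound. For the upper bound, let $g=\tP_{\rm ad}v$ with $v\in V$
arbitrary. Proposition \ref{prop-up}, \eqref{eq5.4} and (HA) give
\[
|v|_p\le C\Lambda_\gamma|\Pad v|_p\le C\Lambda_\gamma\bigl(|g|_p+|v|_2\bigr)
\le C\Lambda_\gamma|g|_p .
\]

Now let $p<2$, and let $\tQ_{\rm ad}$ be the additive operator of the adjoint
form. Then $\ta(\tP_{\rm ad}v,w)=\ta(v,\tQ_{\rm ad}w)$. By weak coercivity,
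$|\tP_{\rm ad}^{\pm1}|_q$ and $|\tQ_{\rm ad}^{\pm1}|_{q'}$ are comparable for
$q=2$ and for $q=p$. So the adjoint form satisfies (HA) and \eqref{eq5.3}, and
the preceding argument applies to $\tQ_{\rm ad}$ with exponent $p'$.
\end{proof}

\end{document}
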